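\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\L}{\mathrm{L}}
\renewcommand{\H}{\mathrm{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\ #2\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Operator Riccati equations for a class of hyperbolic PDEs:\\ a short proof of the explicit solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For well-posed boundary controlled transport systems whose components share one propagation speed, Hastir, Jacob and Zwart solved the operator node Riccati equation in terms of a discrete-time matrix Riccati equation. We give a short proof of their theorem, based on a single identity between finite-dimensional quadratic forms. The proof includes the formula for the optimal cost, which was previously obtained from the LQ theory of an auxiliary infinite-dimensional discrete-time system. For this formula we assume only that the matrix equation has a nonnegative solution, and we use the smallest one. The Weiss--Weiss Riccati equation and a factorization of the Popov function follow from the same identity.
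\end{abstract}

\section{Introduction}\label{sec:Intro}

In Linear-Quadratic (LQ) optimal control, one is given a linear system with input $u$, output $y$ and initial state $z_0$, and one minimizes
\begin{equation}\label{Cost}
J(z_0,u)=\int_0^\infty \|u(t)\|^2+\|y(t)\|^2\,\d t .
\end{equation}
Suppose that every initial state admits an input of finite cost. If the control and observation operators are bounded, the minimum is then the quadratic form of the smallest nonnegative solution of an algebraic Riccati equation, see \cite[Chapter 9]{CZ}.

For boundary control and observation this equation has to be modified, as the example in \cite{WZ} shows. One modification, due to Weiss and Weiss \cite{WW} and Staffans \cite{S98}, involves an extension of the adjoint control operator and the limit at infinity of a spectral factor. Another one is the operator node Riccati equation of Opmeer and Staffans \cite{OS}, which needs no extension of operators.

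Hastir, Jacob and Zwart \cite[Theorem 1]{HJZ} solved the operator node Riccati equation for well-posed systems of transport equations with a common speed. The solution is multiplication by a constant matrix $\Pi$, determined by a discrete-time control algebraic Riccati equation (CARE). With their definition of a solution, the theorem makes two assertions: an identity holds on the domain of the system node, and $\langle\Pi z_0,z_0\rangle$ is the optimal cost. The first is verified in \cite{HJZ} by expansion in the boundary values. The second is taken from \cite{HJZwaves}, where the PDE is lifted to a discrete-time system on $\L^2(0,1;\C^n)$ and the LQ theory of such systems is applied. It is stated in \cite[Section 2.2]{HJZ} under two further hypotheses, namely solvability of a filter Riccati equation and stability of the closed-loop matrix.

This note proves both assertions from one completion of the square on $\C^n\times\C^p$, formula \eqref{Square} below, written for a variable weight matrix. With the weight $\Pi$, this formula becomes the operator node identity after one integration. With the Riccati iterates as weights, it shows that the quadratic form of the smallest nonnegative solution $\Pi$ never exceeds the cost still to be paid, and the optimal cost follows. The lifted system, infinite-dimensional LQ theory, the filter equation and the stability hypothesis are not needed. The factorization of the Popov function and the Weiss--Weiss equation, which have separate computations in \cite[Proposition 1 and Theorem 2]{HJZ}, are obtained by substitution.

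The formulas for the solution are those of \cite{HJZ,HJZwaves}, and the tools are classical. The integration by parts is the one used in \cite{HJZ}, and the solution along characteristics appears in the proof of \cite[Lemma 3.1]{HJZwaves}. Completing the square, in time and in frequency, is standard, see Willems \cite{Willems}. So is the monotone Riccati iteration for matrices, see e.g.~\cite{FN}. Our contribution is to apply these tools directly to the boundary values, which gives a shorter and self-contained argument. Related energy balances are used for passive and dissipative system nodes in \cite{HJ,HR}. There the terminal term is removed by requiring the state to tend to zero, whereas here it is bounded by the remaining cost.

Section \ref{sec:Class} describes the systems and the matrix identity. The proofs are in Section \ref{sec:Riccati}. An example in Section \ref{sec:Example} shows that the cost formula needs the smallest solution, and Section \ref{sec:Persp} comments on the scope of the argument.

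\section{The systems and their LQ problem}\label{sec:Class}

Let $\lambda_0:[0,1]\to\mathbb{R}$ be bounded and measurable with $\lambda_0\geq\epsilon>0$. Put $U=\C^p$, $Y=\C^m$ and $X=\L^2(0,1;\C^n)$, with $\langle f,g\rangle_X=\int_0^1 g^*\lambda_0f\,\d\zeta$. The systems studied in \cite{HJZ} are
\begin{equation}\label{PDE}
\begin{aligned}
\frac{\partial z}{\partial t}(\zeta,t)&=-\frac{\partial}{\partial\zeta}(\lambda_0z)(\zeta,t),\qquad z(\cdot,0)=z_0\in X,\\
\col{0}{I}u(t)&=-K(\lambda_0z)(0,t)-L(\lambda_0z)(1,t),\\
y(t)&=-K_y(\lambda_0z)(0,t)-L_y(\lambda_0z)(1,t),
\end{aligned}
\end{equation}
where $K,L\in\C^{n\times n}$ and $K_y,L_y\in\C^{m\times n}$. Throughout, $K$ is assumed to be invertible. This is equivalent to well-posedness \cite[Proposition 2.1]{HJZwaves}.

\subsection{System node and trajectories}

Set
\[
A_d=-K^{-1}L,\qquad B_d=-K^{-1}\col{0}{I},\qquad C_d=K_yK^{-1}L-L_y,\qquad D_d=K_yK^{-1}\col{0}{I}.
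\]
Solving the boundary condition for the value at $\zeta=0$, and writing $w=\lambda_0z$, we obtain the system node of \eqref{PDE}:
\begin{equation}\label{Node}
\begin{gathered}
S\begin{bmatrix}z\\u\end{bmatrix}
=\begin{bmatrix}A\&B\\ C\&D\end{bmatrix}\begin{bmatrix}z\\u\end{bmatrix}
=\begin{bmatrix}-w'\\ C_dw(1)+D_du\end{bmatrix},\\
D(S)=\left\{\col{z}{u}\in X\times U:\ w\in\H^1(0,1;\C^n),\ w(0)=A_dw(1)+B_du\right\}.
\end{gathered}
\end{equation}
As usual, the trajectory with data $z_0\in X$ and $u\in\L^2_{\mathrm{loc}}([0,\infty);U)$ is a limit of classical trajectories, in $C([0,T];X)$ for the state and in $\L^2(0,T)$ for the input and output, for every $T>0$. See \cite[Section 4]{TW}.

Let $\sigma(\zeta)=\int_0^\zeta\lambda_0(\eta)^{-1}\d\eta$ and $\tau=\sigma(1)$. In the variable $\sigma$ the PDE reads $\partial_tw+\partial_\sigma w=0$. Hence
\[
(\lambda_0z)(\zeta,t)=x(t+\tau-\sigma(\zeta)),
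\]
where $x(t)=(\lambda_0z)(1,t)$ is the outflow. The initial state determines $x$ on $(0,\tau)$, and the boundary conditions become
\begin{equation}\label{Delay}
x(t+\tau)=A_dx(t)+B_du(t),\qquad y(t)=C_dx(t)+D_du(t),\qquad\text{a.e. }t>0.
\end{equation}
These formulas pass from classical trajectories to all trajectories. Indeed, solving \eqref{Delay} on successive intervals of length $\tau$ shows that $x\in\L^2(0,T;\C^n)$ depends continuously on the data.

For a Hermitian matrix $Q$ we write $Q[a]=a^*Qa$. Since $\d\sigma=\d\zeta/\lambda_0$,
\begin{equation}\label{Window}
\langle Qz(T),z(T)\rangle_X=\int_T^{T+\tau}Q[x(t)]\,\d t,\qquad T\geq0.
\end{equation}

\subsection{The matrix Riccati equation}

For a Hermitian $Q\in\C^{n\times n}$, let $P_Q=I+D_d^*D_d+B_d^*QB_d$ and $V_Q=D_d^*C_d+B_d^*QA_d$. If $P_Q>0$, which is automatic for $Q\geq0$, define
\[
\Ric(Q)=A_d^*QA_d+C_d^*C_d-V_Q^*P_Q^{-1}V_Q,\qquad
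N_Q(a,u)=P_Q^{-1/2}V_Qa+P_Q^{1/2}u .
\]
Then, for all $a\in\C^n$ and $u\in U$,
\begin{equation}\label{Square}
\boxed{\ \|u\|^2+\|C_da+D_du\|^2+Q[A_da+B_du]=\Ric(Q)[a]+\|N_Q(a,u)\|^2,\ }
\end{equation}
because each side is the quadratic form in $\col{a}{u}$ of the matrix
$\left[\begin{smallmatrix}A_d^*QA_d+C_d^*C_d&V_Q^*\\ V_Q&P_Q\end{smallmatrix}\right]$.

The CARE of \cite{HJZ} is the fixed point equation
\begin{equation}\label{CARE}
\Ric(\Pi)=\Pi .
\end{equation}
By a \emph{solution} we mean a Hermitian matrix $\Pi$ with $P_\Pi>0$ that satisfies \eqref{CARE}. For a solution we abbreviate $P=P_\Pi$, $V=V_\Pi$ and $F_d=-P^{-1}V$.

\section{Riccati equations and factorization of the Popov function}\label{sec:Riccati}

\subsection{The operator node Riccati equation}

We use the notion of solution of \cite[Definition 2]{HJZ}, with input weight $R=I$ as in the theorem proved there.

\begin{definition}\label{def:ON}
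A pair $Z=Z^*\in\mathcal{L}(X)$, $K\&L:D(S)\to U$ solves the operator node Riccati equation for $S$ if
\begin{equation}\label{ON}
2\,\mathrm{Re}\left\langle A\&B\col{z}{u},Zz\right\rangle_X+\left\|C\&D\col{z}{u}\right\|^2+\|u\|^2=\left\|K\&L\col{z}{u}\right\|^2
\end{equation}
for every $\col{z}{u}\in D(S)$, and
\begin{equation}\label{Value}
\langle Zz_0,z_0\rangle_X=\inf_{u\in\L^2(0,\infty;U)}J(z_0,u)\qquad\text{for every }z_0\in X.
\end{equation}
\end{definition}

In \cite{HJZ}, $\Pi$ is introduced as the smallest nonnegative solution of \eqref{CARE}. The next theorem therefore contains \cite[Theorem 1]{HJZ}.

\begin{theorem}\label{thm:Main}
Let $S$ be given by \eqref{Node}. For a solution $\Pi$ of \eqref{CARE}, put
\[
Z=\Pi I_X,\qquad K\&L\col{z}{u}=P^{-1/2}V(\lambda_0z)(1)+P^{1/2}u .
\]
\begin{enumerate}
\item[(a)] The identity \eqref{ON} holds for every solution $\Pi$.
\item[(b)] If \eqref{CARE} has a nonnegative solution, then it has a smallest one. For this $\Pi$, \eqref{Value} holds as well, and the unique optimal input is the feedback $u(t)=F_d(\lambda_0z)(1,t)$.
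\end{enumerate}
\end{theorem}

\begin{proof}
(a) With $w=\lambda_0z$, the first term of \eqref{ON} equals
\[
-\int_0^1(w^*\Pi w)'\,\d\zeta=\Pi[w(0)]-\Pi[w(1)].
\]
As $w(0)=A_dw(1)+B_du$ and $\Ric(\Pi)=\Pi$, the identity \eqref{ON} is \eqref{Square} with $Q=\Pi$ and $a=w(1)$.

\medskip
(b) For $Q\geq0$, the last term of \eqref{Square} vanishes for a suitable $u$, so $\Ric(Q)[a]$ is the minimum over $u$ of the left-hand side. Thus $0\leq Q\leq Q'$ implies $0\leq\Ric(Q)\leq\Ric(Q')$. The iterates $\Pi_0=0$, $\Pi_{k+1}=\Ric(\Pi_k)$ therefore increase and stay below every nonnegative solution. Since $\Ric$ is continuous on the nonnegative matrices, their limit $\Pi$ is the smallest nonnegative solution.

Fix $z_0\in X$ and $u\in\L^2_{\mathrm{loc}}([0,\infty);U)$, and let $\ell(t)=\|u(t)\|^2+\|y(t)\|^2$. By \eqref{Delay}, the identity \eqref{Square} with $a=x(t)$ reads
\begin{equation}\label{Balance}
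\ell(t)+Q[x(t+\tau)]=\Ric(Q)[x(t)]+\|N_Q(x(t),u(t))\|^2 .
\end{equation}
Take $Q=\Pi_k$, drop the last term and integrate over $(T,T+\tau)$. By \eqref{Window},
\[
\langle\Pi_{k+1}z(T),z(T)\rangle_X\leq\int_T^{T+\tau}\ell\,\d t+\langle\Pi_kz(T+\tau),z(T+\tau)\rangle_X .
\]
Starting from $\Pi_0=0$, induction gives $\langle\Pi_kz(T),z(T)\rangle_X\leq\int_T^\infty\ell\,\d t$ for all $k$ and $T$. Hence
\begin{equation}\label{Tail}
0\leq\langle\Pi z(T),z(T)\rangle_X\leq\int_T^\infty\ell\,\d t,\qquad T\geq0.
\end{equation}
Now take $Q=\Pi$ in \eqref{Balance} and integrate over $(0,T)$. By \eqref{Window} again,
\[
\int_0^T\ell\,\d t+\langle\Pi z(T),z(T)\rangle_X=\langle\Pi z_0,z_0\rangle_X+\int_0^T\|N_\Pi(x,u)\|^2\,\d t .
\]
By \eqref{Tail}, the left-hand side lies between $\int_0^T\ell\,\d t$ and $J(z_0,u)$. Letting $T\to\infty$ gives the following equality in $[0,\infty]$:
\[
J(z_0,u)=\langle\Pi z_0,z_0\rangle_X+\int_0^\infty\|P^{1/2}(u(t)-F_dx(t))\|^2\,\d t .
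\]
The integral vanishes exactly when $u=F_dx$ almost everywhere. By \eqref{Delay}, there is exactly one such input, obtained from the recursion $x(t+\tau)=(A_d+B_dF_d)x(t)$. Its cost is finite, so it belongs to $\L^2(0,\infty;U)$.
\end{proof}

\subsection{The Popov function and the Weiss--Weiss equation}

This subsection recovers the other two results of \cite{HJZ}. It is not needed for Theorem \ref{thm:Main}.

The generator and the observation operator of $S$ are $Az=A\&B\col{z}{0}$ and $Cz=C\&D\col{z}{0}$, defined on $D(A)=\{z:\col{z}{0}\in D(S)\}$. Let $B$ be the control operator. For $s\in\rho(A)$ and $u\in U$, the vector $z_s=(sI-A)^{-1}Bu$ is the unique solution of $A\&B\col{z_s}{u}=sz_s$ with $\col{z_s}{u}\in D(S)$, see \cite[Section 4.7]{Sbook}. For $\mathrm{Re}\,s$ large, solving this ordinary differential equation gives
\begin{equation}\label{Exp}
(\lambda_0z_s)(\zeta)=e^{-s\sigma(\zeta)}(I-e^{-s\tau}A_d)^{-1}B_du .
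\end{equation}
Applying $C\&D$ and $K\&L$ to $\col{z_s}{u}$, we find the transfer functions
\[
\hat{\mathbf{G}}(s)=D_d+C_d(e^{s\tau}-A_d)^{-1}B_d,\qquad
\boldsymbol{\chi}(s)=P^{1/2}\left[I-F_d(e^{s\tau}-A_d)^{-1}B_d\right].
\]
We use these formulas wherever they are defined. The limits as $s\to+\infty$ are $D=D_d$ and $\Omega=P^{1/2}$, respectively.

\begin{proposition}\label{prop:Popov}
Let $\Pi$ be a solution of \eqref{CARE}. If neither $e^{s\tau}$ nor $e^{-\bar s\tau}$ is an eigenvalue of $A_d$, then
\[
\boldsymbol{\chi}(-\bar s)^*\boldsymbol{\chi}(s)=I+\hat{\mathbf{G}}(-\bar s)^*\hat{\mathbf{G}}(s).
\]
\end{proposition}

\begin{proof}
First let $s\in i\mathbb{R}$. In \eqref{Square}, take $Q=\Pi$ and $a=(e^{s\tau}-A_d)^{-1}B_du$. Then $A_da+B_du=e^{s\tau}a$ with $|e^{s\tau}|=1$, so the two terms $\Pi[a]$ cancel. What remains is $\|u\|^2+\|\hat{\mathbf{G}}(s)u\|^2=\|\boldsymbol{\chi}(s)u\|^2$ for all $u$, which is the claim for such $s$. The general case follows because both sides of the claim are rational functions of $e^{s\tau}$.
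\end{proof}

As in \cite{HJZ}, it is not asserted that $\boldsymbol{\chi}$ or its inverse belongs to $\mathbf{H}^\infty$.

The Yosida extension of $B^*$ is defined by $B_\omega^*g=\lim_{s\to+\infty}B^*s(sI-A^*)^{-1}g$, whenever the limit exists.

\begin{theorem}\label{thm:WW}
Let $\Pi$ be a solution of \eqref{CARE}, $Z=\Pi I_X$ and $\Omega=P^{1/2}$. For every $z\in D(A)$, the vector $Zz$ lies in the domain of $B_\omega^*$ and
\begin{equation}\label{WWeq}
2\,\mathrm{Re}\langle Az,Zz\rangle_X+\|Cz\|^2
=\left\langle(\Omega^*\Omega)^{-1}(B_\omega^*Z+D^*C)z,\,(B_\omega^*Z+D^*C)z\right\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Let $w=\lambda_0z$. Taking the adjoint of the map $u\mapsto z_s$ in \eqref{Exp} gives, for large real $s$,
\[
B^*s(sI-A^*)^{-1}Zz=B_d^*(I-e^{-s\tau}A_d^*)^{-1}\int_0^1\Pi w(\zeta)\,se^{-s\sigma(\zeta)}\,\d\sigma(\zeta).
\]
The positive measure $se^{-s\sigma}\d\sigma$ has mass $1-e^{-s\tau}$ and concentrates at $\zeta=0$ as $s\to+\infty$. Since $w$ is continuous, $B_\omega^*Zz=B_d^*\Pi w(0)=B_d^*\Pi A_dw(1)$. Therefore
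\[
(B_\omega^*Z+D^*C)z=Vw(1)=\Omega\,K\&L\col{z}{0},
\]
and \eqref{WWeq} is \eqref{ON} with $u=0$.
\end{proof}

\section{An example showing the role of the smallest solution}\label{sec:Example}

Take $n=p=m=1$, $\lambda_0=1$ and
\[
u(t)=z(0,t)-2z(1,t),\qquad y(t)=0 .
\]
Then $A_d=2$, $B_d=1$, $C_d=D_d=0$ and $\Ric(Q)=4Q/(1+Q)$. The solutions of \eqref{CARE} are $0$ and $3$, and both satisfy \eqref{ON} by Theorem \ref{thm:Main}(a). The input $u=0$ has zero cost, so only $\Pi=0$ satisfies \eqref{Value}. Thus Theorem \ref{thm:Main}(b) fails for a general nonnegative solution. Moreover, the closed-loop matrix $A_d+B_dF_d$ equals $2$ for $\Pi=0$ and $1/2$ for $\Pi=3$. The optimal closed loop is therefore unstable, a case that Theorem \ref{thm:Main}(b) covers.

\section{Perspectives}\label{sec:Persp}

The trajectories enter the proof of Theorem \ref{thm:Main}(b) only through \eqref{Delay} and \eqref{Window}. Both rely on all components having the same travel time $\tau$. If $\lambda_0$ is replaced by a diagonal matrix, as proposed in \cite{HJZ}, several delays appear and the argument does not apply as it stands. It would be interesting to find a replacement for \eqref{Square} when these delays are incommensurate.

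\end{document}
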